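# Optimality Properties of Softassign Annealing for Random Quadratic Assignment with Finitely Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The softassign quadratic assignment algorithm has a discrete time Lyapunov function, but that alone says nothing about the quality of the solution reached by annealing. We determine this quality for the centered problem of assigning $n$ objects to a fixed number of classes, when the objects interact through a Wigner matrix or a random regular graph of large degree. The softassign update is kept, and annealing acts on label vectors attached to the columns instead of on the temperature alone. With a suitable schedule, independent of the instance, every descending sequence of local minima ends with benefit at least $\mathcal V-\varepsilon$, where $\mathcal V$ is given by a variational formula. With small random perturbations, a number of iterations independent of $n$ suffices. For Gaussian interactions, no algorithm with a dimension-free Lipschitz constant asymptotically exceeds $\mathcal V$. For two equal classes, $\mathcal V$ is the Parisi constant. The network therefore finds near ground states of the Sherrington–Kirkpatrick model and near minimum bisections of random regular graphs of large degree.

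## 1 Introduction

Optimizing neural networks were proposed in the hope that a local minimum, followed through a slowly changing energy function, would end near a global one (Hopfield and Tank, 1985; Peterson and Söderberg, 1989). The softassign algorithm applies this idea to the quadratic assignment problem (QAP) and enforces the constraints by Sinkhorn balancing (Rangarajan et al., 1996). Rangarajan, Yuille and Mjolsness (1999) constructed its Lyapunov function and, supported by simulations, recommended it above other neural QAP methods. Later work has studied convergence to stationary points (Rioux et al., 2024) and the effect of the entropy term on minimizers (Karumanchi et al., 2025). Whether annealing selects a good minimum in a glassy landscape has been examined by replica and dynamical mean field methods (Yamamura et al., 2024; Zhou et al., 2026). We know of no proof that it does.

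Other algorithms do have guarantees. Subag (2021) optimized spherical spin glasses by following top eigenvectors of the Hessian. Near ground states of the Sherrington–Kirkpatrick (SK) model are found by incremental message passing (Montanari, 2019; El Alaoui et al., 2021) and by potential Hessian ascent (Jekel et al., 2025); see also Herman et al. (2026). Message passing also bisects random regular graphs (El Alaoui et al., 2023). The assumption on the Parisi measure behind these results was proved by Lopatto (2026) and Chen (2026). Huang and Sellke (2023, 2025) found the limits of Lipschitz algorithms for Ising and multi-species spherical models. Message passing and Hessian ascent assemble a solution from prescribed, nearly orthogonal increments. An annealed network instead relaxes at each stage, and may jump arbitrarily far when its current minimum disappears.

In this paper, we show that such jumps need not be controlled. Stability of the current state already forces the Lyapunov function to improve at a definite rate as the schedule advances. Section 3.3 turns this into a guarantee for every descending sequence of local minima (Theorem 1). Section 3.4 gives the same guarantee for a bounded number of perturbed softassign iterations (Theorem 2). Section 3.5 shows that, on Gaussian instances, no Lipschitz algorithm does better (Theorem 3). This identifies the Lipschitz threshold for any fixed number of classes, any class sizes and any symmetric class interaction, definite or not. To our knowledge that threshold was not previously known. Section 4 shows that for two equal classes the value reached is the global optimum.

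## 2 The Softassign Algorithm with Label Annealing

We assign $n$ objects to $q$ classes, with $n\pi_\alpha$ objects in class $\alpha$. The positive probability vector $\pi$ and a symmetric $q\times q$ matrix $g$ are fixed. The instance is a symmetric $n\times n$ matrix $J$ with operator norm $\|J\|\le3$. If object $a$ is placed in class $\alpha(a)$, write $x_a=e_{\alpha(a)}-\pi$. The centered QAP is

$$\max_x\ H(x)=\frac1{2n}\sum_{ab}J_{ab}\,x_a\cdot g\,x_b\qquad\text{subject to }\sum_a x_a=0. \tag{1}$$

If $g\pi$ is a constant vector, or if $J$ has constant row sums, then $H$ differs by a constant from $\frac1{2n}\sum_{ab}J_{ab}g_{\alpha(a)\alpha(b)}$. Partitioning a graph into equal parts corresponds to $g=I$.

Let $\mathcal K$ be the convex hull of the vectors $e_\alpha-\pi$. A *fractional assignment* is an $x\in\mathcal K^n$ with $\sum_ax_a=0$. To round it, draw the classes independently from the distributions $\pi+x_a$. The change in $H$ has mean $O(\max_a|J_{aa}|)$ and variance $O(1/n)$. Restoring the class sizes moves $o(n)$ objects with high probability and changes $H$ by $o(1)$. It is therefore enough to find good fractional assignments.

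We write $\operatorname{avg}_a=\frac1n\sum_a$, $\langle x,y\rangle=\operatorname{avg}_a x_a\cdot y_a$ and $|x|^2=\langle x,x\rangle$ for arrays indexed by objects. The positive and negative parts of a symmetric matrix $X$ are $X_+$ and $X_-$, and $\|X\|_1$ is the trace norm. Set

$$\mathbf J=J\otimes g,\qquad \gamma=3\|g\|+1,\qquad Q=\mathbf J+\gamma I,$$

so that $I\preceq Q\preceq2\gamma I$.

The network has an $n\times k$ match matrix $M\ge0$, with row sums $1$ and column sums $n/k$. Column $i$ carries a *label* $s_i(t)\in\mathbb R^q$, which depends on the annealing time $t\in[0,1]$. Write $(Ms)_a=\sum_iM_{ai}s_i$ and $|s|^2=\frac1k\sum_i|s_i|^2$, so that $|Ms|\le|s|$. The benefit matrix is

$$C_{ai;bj}=J_{ab}\,s_i\cdot g\,s_j+\gamma\,\delta_{ab}\,s_i\cdot s_j .$$

Its second term is a self-amplification term that makes it positive semidefinite. The energy function is

$$E_t(M)=-\frac12\langle Ms,QMs\rangle+\frac1{\beta n}\sum_{ai}M_{ai}\log(kM_{ai})+\frac\gamma2|s|^2 . \tag{2}$$

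Multiplying all labels by $\lambda$ has the same effect on the dynamics as multiplying $\beta$ by $\lambda^2$. Classical annealing is thus a dilation of the labels. We keep $\beta$ fixed and allow the labels a more general motion.

Following Rangarajan et al. (1999), we introduce an auxiliary state $\sigma\in(\mathbb R^q)^n$ and eliminate $M$:

$$G_t(\sigma)=-\min_M\Big\{E_t(M)+\frac12\langle Ms-\sigma,Q(Ms-\sigma)\rangle\Big\}=\Psi_t(Q\sigma)-\frac12\langle\sigma,Q\sigma\rangle-\frac\gamma2|s|^2 .$$

Here

$$\Psi_t(h)=\max_M\Big\{\langle h,Ms\rangle-\frac1{\beta n}\sum_{ai}M_{ai}\log(kM_{ai})\Big\}$$

is smooth and convex. For $h=Q\sigma$, the maximizer is the softassign matrix

$$M_t(\sigma)_{ai}=\exp[\beta(h_a\cdot s_i-\mu_a-\nu_i)],$$

whose Lagrange parameters $\mu,\nu$ are found by Sinkhorn balancing. We take the balancing to be exact.

One synchronous update is $T_t\sigma=M_t(\sigma)s(t)$. Use $M_t(\sigma)$ in the definition of $G_t$, first at $\sigma$ and then at $T_t\sigma$. This gives the Lyapunov property in the form

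$$G_t(\sigma)+\tfrac12|T_t\sigma-\sigma|^2\le-E_t(M_t(\sigma))\le\min\{G_t(T_t\sigma),\,H(T_t\sigma)\}. \tag{3}$$

The bound by $H$ holds because the entropy term in (2) is nonnegative and $|Ms|\le|s|$.

**The Softassign Algorithm with Label Annealing**

> Initialize $\sigma$ to $0$.
>
> **Begin A: Annealing.** For $j=0,\dots,N$, set $t=t_j=j/N$.
>
> > $\sigma\leftarrow\sigma+\zeta\xi$, where $\xi$ has fresh standard normal entries.
> >
> > **Begin B: Relaxation.** Repeat $L$ times.
> >
> > > $M_{ai}\leftarrow\exp[\beta\,(Q\sigma)_a\cdot s_i(t)]$
> > >
> > > **C: Sinkhorn.** Balance $M$ to row sums $1$ and column sums $n/k$.
> > >
> > > $\sigma\leftarrow Ms(t)$
> >
> > **End B**
>
> **End A**
>
> Output $\hat x(\sigma)=M_1(\sigma)\tilde s$.

The output labels $\tilde s_i\in\mathcal K$ sum to zero and are specified below with the schedule. Two questions now arise: (i) how large a benefit can a schedule guarantee, and (ii) can a different network obtain more?

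## 3 Optimality Properties

### 3.1 The annealing schedule

For positive semidefinite $q\times q$ matrices, define the fidelity

$$F(C,C')=\|C^{1/2}C'^{1/2}\|_1=\frac12\inf_{\chi\succ0}\big\{\operatorname{tr}\chi^{-1}C+\operatorname{tr}\chi C'\big\} \tag{4}$$

(see Bhatia et al., 2019). It is continuous, concave and increasing, and $F(UU^T,VV^T)=\|U^TV\|_1$. The value we shall reach is

$$\mathcal V=\mathcal V(g,\pi)=\sup\int_0^1f_t\,dt,\qquad f_t=\mathbb E\,F\big(U_tU_t^T,\ g\,\mathbb E[U_tU_t^T]\,g\big). \tag{5}$$

The supremum is over martingales $m_t=\int_0^tU\,dB$ with $m_1\in\mathcal K$, where $B$ is a Brownian motion of any finite dimension. This is a matrix analogue of the control problem of El Alaoui et al. (2021).

Fix $\varepsilon>0$ and a martingale with $\int f_t\,dt\ge\mathcal V-\varepsilon/4$. We may assume that $U$ is bounded. To see this, condition $m_1$ on finitely many Brownian increments and apply a short Ornstein–Uhlenbeck smoothing. The result is a centered, $\mathcal K$-valued Lipschitz function of those increments, so its integrand is bounded. Such functions approximate $m_1$ in $L^2$, and the functional in (5) is continuous under $L^2$ convergence of $U$.

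Let $Z$ be an independent standard normal vector and let $\varsigma>0$ be small. Let $\rho_t$ be the density of $Y_t=m_t+\varsigma\sqrt{1+t}\,Z$, and put

$$C_t(y)=\mathbb E[U_tU_t^T\mid Y_t=y]+\varsigma^2I,\qquad \bar C_t=\int C_t\,d\rho_t,\qquad v_t=-\frac{\operatorname{div}(C_t\rho_t)}{2\rho_t}.$$

Conditioning on $Y_t=y$ is an exponential tilt by the bounded variable $m_t$. Hence $C_t$ and $R_t=C_t^{1/2}$ are bounded with bounded gradients. Both $v_t$ and $b_t=\operatorname{div}(R_t\rho_t)/\rho_t$ are locally Lipschitz with linear growth. All these bounds are uniform in $t$. By concavity and monotonicity of $F$,

$$\int F(C_t,g\bar C_tg)\,d\rho_t\ge f_t. \tag{6}$$

Itô's formula gives $\partial_t\rho_t+\operatorname{div}(v_t\rho_t)=0$. The flow $\varphi_t$ of $v_t$ therefore carries $\rho_0$ to $\rho_t$ (Ambrosio et al., 2008, Proposition 8.1.8). Partition $\mathbb R^q$ into $k$ dyadic quantile boxes $\Omega_i$ of equal $\rho_0$-mass, and define

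$$s_i(t)=\mathbb E[Y_t\mid Y_t\in\varphi_t(\Omega_i)],\qquad \tilde s_i=\mathbb E[m_1\mid Y_1\in\varphi_1(\Omega_i)].$$

The labels are Lipschitz in $t$, and $\dot s_i(t)$ is the $\rho_t$-average of $v_t$ over the cell $\varphi_t(\Omega_i)$. The maps $\varphi_t$ form a compact subset of $L^2(\rho_0)$. So the $L^2$ distance from $Y_t$ to the label of its cell is at most some $e_k$, uniformly in $t$, with $e_k\to0$.

Finally, $G_0(0)\ge-\gamma q\varsigma^2/2$ and $|s(1)-\tilde s|\le\varsigma\sqrt{2q}$. By (3), we can fix $\varsigma$ so that, for all $k$, $\beta$ and $\sigma$,

$$H(\hat x(\sigma))\ge G_1(\sigma)-G_0(0)-\varepsilon/4. \tag{7}$$

### 3.2 Stable states

Let $S=S_t(\sigma)$ be the block diagonal matrix whose block $S_a$ is $\beta$ times the covariance of the label under row $a$ of $M_t(\sigma)$. We measure the instability of a state by

$$\iota_t(\sigma)=|T_t\sigma-\sigma|+\frac1n\operatorname{tr}(S-Q^{-1})_+ .$$

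**Lemma 1** Fix $\beta$ and $k$. The following statements hold uniformly in $n$ and $J$.

(i) The Jacobian of $T_t$ is $\Sigma Q$, where $0\preceq\Sigma\preceq S$ and $\operatorname{rank}(S-\Sigma)\le k$. In particular, $T_t$ is Lipschitz.

(ii) For bounded $|\sigma|$, the matrix $S_t(\sigma)$ is uniformly continuous in $(t,\sigma)$ in the norm $\frac1n\|\cdot\|_1$. The function $\iota_t(\sigma)$ is also uniformly continuous there.

(iii) If $M$ is a local minimum of $E_t$, then $\iota_t(Ms)=O(1/n)$.

**Proof:** Differentiating the row and column constraints shows that the Hessian $\Sigma$ of $\Psi_t$ satisfies

$$\langle z,\Sigma z\rangle=\beta\min_{\nu\in\mathbb R^k}\operatorname{avg}_a\operatorname{Var}_{i\sim M_a}(z_a\cdot s_i-\nu_i).$$

This gives (i).

Let $M,M'$ be the softassign matrices for scores $w_{ai}=h_a\cdot s_i$ and $w'_{ai}$. The Lagrange parameters cancel in

$$\frac1n\sum_{ai}(M_{ai}-M'_{ai})\log\frac{M_{ai}}{M'_{ai}}=\frac\beta n\sum_{ai}(M_{ai}-M'_{ai})(w_{ai}-w'_{ai})\le2\beta\operatorname{avg}_a\max_i|w_{ai}-w'_{ai}|.$$

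Pinsker's inequality now gives (ii).

For (iii), first order optimality gives $M=M_t(\sigma)$ with $\sigma=Ms$. By (3), $\sigma$ is a local maximum of $G_t$. Hence $Q\Sigma Q\preceq Q$, and (i) applies. $\square$

To use stability, we need to know which block diagonal matrices nearly dominate $\mathbf J$. The relevant matrix depends on $J$ in an uncontrolled way, so the answer must hold for all of them at once.

Let $D(\omega)$ be a bounded symmetric $q\times q$ matrix function on a probability space $\Omega$. A bar will denote the mean over $\Omega$. On $\bigoplus_{j\ge0}L^2(\Omega^{j+1};\mathbb R^q)$, let $D$ act by multiplication by $D(\omega_0)$. Let $\ell$ be the shift from level $j$ to level $j+1$,

$$(\ell\psi)(\omega_0,\omega_1,\dots)=\psi(\omega_1,\dots),\qquad\text{so that }\ \ell^*D\ell=\bar D.$$

Define $W_D=D-g(\ell+\ell^*)$. Write $[X]$ for the $q\times q$ compression of an operator $X$ to the constant functions at level $0$. This is the usual model of a semicircular element free from $L^\infty(\Omega)$, and $\operatorname{tr}[\,\cdot\,]$ is a faithful trace on the algebra generated by $\ell+\ell^*$ and the multiplication operators (Nica and Speicher, 2006). For a block diagonal matrix $D$, we take $\Omega=\{1,\dots,n\}$ with the uniform measure.

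Call $J$ **$\delta$-free** if $\|J\|\le3$ and

$$\Big|\frac1n\operatorname{tr}(D-\mathbf J)_--\operatorname{tr}[(W_D)_-]\Big|\le\delta$$

for every symmetric block diagonal $D$ with $\|D\|\le1/\delta$. Appendix A shows that the following matrices are $\delta$-free with probability tending to one:

- Wigner matrices with zero diagonal and independent centered entries of variance $1/n$, either Gaussian or bounded by $o((\log n)^{-1/2})$.
- The matrix $(A-\frac dn\mathbf 1\mathbf 1^T)/\sqrt d$, where $A$ is the adjacency matrix of a random $d$-regular graph and $d\ge d_0(\delta,g)$ is fixed.

**Lemma 2** For all $K,\theta>0$ there is a $\delta>0$ with the following property. Let $J$ be $\delta$-free. Let $D$ be block diagonal with $\|D\|\le K$ and $\operatorname{tr}(D-\mathbf J)_-\le\delta n$. Then, for all matrices $0\preceq C_a\preceq KI$ with average $\bar C$,

$$\operatorname{avg}_a\operatorname{tr}D_aC_a\ge2\operatorname{avg}_aF(C_a,g\bar Cg)-\theta .$$

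**Proof:** Suppose there are counterexamples with $\delta\to0$. Pass to a subsequence along which the empirical law of $(D_a,C_a)$ converges, and use its limit as $\Omega$. The moments of $W_D$ depend continuously on this law, so $\operatorname{tr}[(W_D)_-]=0$ in the limit. Faithfulness gives $W_D\succeq0$.

Fix $\kappa>0$. Compress $W_D+\kappa$ to finitely many levels and eliminate them from the top. The successive Schur complements are multiplication by $\chi_j^{-1}$, where

$$\chi_0^{-1}=D+\kappa,\qquad\chi_{j+1}^{-1}=D+\kappa-g\bar\chi_jg .$$

Each is at least $\kappa I$. The $\chi_j$ thus increase to a bounded limit $\chi\succ0$ with $D+\kappa=\chi^{-1}+g\bar\chi g$, as in Lehner (1999). By (4),

$$\mathbb E\operatorname{tr}(D+\kappa)C=\mathbb E\big\{\operatorname{tr}\chi^{-1}C+\operatorname{tr}\chi\,g\bar Cg\big\}\ge2\,\mathbb EF(C,g\bar Cg).$$

Letting $\kappa\to0$ gives a contradiction. $\square$

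### 3.3 Complete relaxation at each stage

The next lemma is the central step. It holds at every nearly stable state, however that state was reached.

**Lemma 3** There are $\beta,k,\eta,\delta$, independent of $n$, such that for every $\delta$-free $J$ and almost every $t$,

$$\iota_t(\sigma)\le2\eta\quad\Longrightarrow\quad\partial_tG_t(\sigma)\ge f_t-\varepsilon/4 .$$

**Proof:** Let $\theta\in(0,1)$ be small and set $\beta=\theta^{-2}$. Take $K$ larger than $\theta^{-1}+\gamma+4\gamma^2$ and $\sup\|C_t\|$. Take $\delta\le1$ from Lemma 2 and set $\eta=\delta/(12\gamma^2)$. We choose $k$ last.

We drop the subscript $t$ and put $h=Q\sigma$. Since $|\sigma|\le|s|+2\eta$, the norm $|h|$ is bounded independently of $\theta$ and $k$. The envelope theorem gives

$$\partial_tG(\sigma)=\langle h,M\dot s\rangle-\frac\gamma k\sum_is_i\cdot\dot s_i . \tag{8}$$

*Step 1: a continuum of columns.* Consider couplings $p$ of a uniform object $a$ and a point $y\sim\rho$, with objective

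$$\mathcal O(p)=\mathbb E_p[h_a\cdot y]-\beta^{-1}\mathrm{KL}(p\,\|\,\mathrm{unif}\otimes\rho).$$

The maximizer $p$ has density

$$K_a(y)=e^{\beta(h_a\cdot y-\mu_a-\nu(y))},\qquad\operatorname{avg}_aK_a=1,\qquad\int K_a\,d\rho=1.$$

Let $\tilde p$ be obtained from $M$ by spreading each column over its cell according to $\rho$. Then $\mathcal O(\tilde p)=\Psi(h)$. Merging each cell to its label does not increase relative entropy, so $\mathcal O(p)\le\Psi(h)+|h|e_k$. Consequently

$$\mathrm{KL}(\tilde p\,\|\,p)=\beta\big(\mathcal O(p)-\mathcal O(\tilde p)\big)\le\beta|h|e_k .$$

A similar comparison is used by Eckstein and Nutz (2022).

Thus $p$ and $\tilde p$ are close in total variation for large $k$. They have the same marginals, under which $h_a$ is bounded in $L^2$, while $y$ and $v(y)$ are bounded in $L^4$. By Hölder's inequality, their expectations of $h_a\cdot v(y)$ are close, and so are their row covariances on average. Also $\mathbb E_{\tilde p}[h_a\cdot v]=\langle h,M\dot s\rangle$, and the row covariances of $\tilde p$ and $M$ differ by at most $e_k^2$ in average trace norm.

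Write $\mathbb E_a$ for expectation under $K_a\rho$, and put $S'_a=\beta\operatorname{Cov}_a(y)$. Integration by parts gives $2\int y\cdot v\,d\rho=\operatorname{tr}\bar C$. For $k$ large, uniformly in $n$, $t$ and $\sigma$, we conclude that

$$\operatorname{tr}(S'-Q^{-1})_+\le3\eta n,\qquad 2\,\partial_tG(\sigma)\ge2\,\mathbb E_p[h_a\cdot v]-\gamma\operatorname{tr}\bar C-\theta . \tag{9}$$

*Step 2: stability bounds the inverse covariances from below.* Put $A=(S'+\theta)^{-1}$ and $X=(S'-Q^{-1})_+$. Matrix inversion is decreasing and convex, so

$$A\succeq(Q^{-1}+\theta+X)^{-1}\succeq Q-Q(\theta+X)Q .$$

The block diagonal matrix $D=A-\gamma+4\gamma^2\theta$ therefore satisfies $D-\mathbf J\succeq-QXQ$. Hence $\operatorname{tr}(D-\mathbf J)_-\le\delta n$.

Let $R_a=\mathbb E_aR$ and $I_a=\operatorname{tr}A_aR_a^2$. By (9), $\operatorname{avg}_a\operatorname{tr}\operatorname{Cov}_a(y)\le(q+1)\theta^2$. Since $R$ is Lipschitz, $R_a$ and $R(y)$ differ by $O(\theta)$ in $L^2(p)$. Apply Lemma 2 with $C_a=R_a^2$, and use (6) and the uniform continuity of $F$ on bounded sets. This gives

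$$\operatorname{avg}_aI_a\ge2f_t+\gamma\operatorname{tr}\bar C-o_\theta(1), \tag{10}$$

where the error tends to zero with $\theta$, uniformly in all other variables.

*Step 3: a Cramér–Rao inequality.* Let $w_a=\nabla\log K_a=\beta(h_a-\nabla\nu)$. Differentiating $\operatorname{avg}_aK_a=1$ gives

$$\nabla\nu=\operatorname{avg}_aK_ah_a,\qquad\nabla^2\nu=\beta^{-1}\operatorname{avg}_aK_aw_aw_a^T .$$

For fixed $n$ these functions are bounded, and $\rho$ has Gaussian tails. We may therefore integrate by parts:

$$2\,\mathbb E_p[h_a\cdot v]=2\int\nabla\nu\cdot v\,d\rho=\int\operatorname{tr}(C\nabla^2\nu)\,d\rho=\beta^{-1}\operatorname{avg}_a\mathbb E_a|Rw_a|^2. \tag{11}$$

Take the test function $\psi_a(y)=R_aA_a(y-\mathbb E_ay)$. Since $A_aS'_aA_a\preceq A_a$, we have $\mathbb E_a|\psi_a|^2\le I_a/\beta$. A second integration by parts gives

$$\mathbb E_a[Rw_a\cdot\psi_a]=-I_a-\mathbb E_a[b\cdot\psi_a].$$

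Expanding $\mathbb E_a|Rw_a+\beta\psi_a|^2\ge0$, we obtain

$$\beta^{-1}\mathbb E_a|Rw_a|^2\ge I_a+2\,\mathbb E_a[b\cdot\psi_a]\ge(1-\theta)I_a-\theta\,\mathbb E_a|b|^2. \tag{12}$$

Here $\operatorname{avg}_a\mathbb E_a|b|^2=\int|b|^2d\rho$ is bounded. When (9)–(12) are combined, the self-amplification terms $\gamma\operatorname{tr}\bar C$ cancel up to $O(\theta)$. What remains is $\partial_tG\ge f_t-o_\theta(1)$. Taking $\theta$ small completes the proof. $\square$

From now on, $\beta,k,\eta,\delta$ are those of Lemma 3. Like the labels, they depend only on $g$, $\pi$ and $\varepsilon$.

**Theorem 1** There is an $N_0$, independent of $n$, such that the following holds for $N\ge N_0$ and every $\delta$-free $J$. Let $\sigma_{-1}=0$, and let $\sigma_0,\dots,\sigma_N$ be any states satisfying

(i) $G_{t_j}(\sigma_j)\ge G_{t_j}(\sigma_{j-1})$, and

(ii) $\iota_{t_j}(\sigma_j)\le\eta$.

Then $H(\hat x(\sigma_N))\ge\mathcal V-\varepsilon$. For large $n$, condition (ii) holds whenever $\sigma_j=Ms(t_j)$ for a local minimum $M$ of $E_{t_j}$.

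**Proof:** By Lemma 1(ii), for $N$ large we have $\iota_t(\sigma_j)\le2\eta$ throughout $[t_j,t_{j+1}]$. Condition (i) and Lemma 3 give

$$G_{t_{j+1}}(\sigma_{j+1})\ge G_{t_{j+1}}(\sigma_j)\ge G_{t_j}(\sigma_j)+\int_{t_j}^{t_{j+1}}(f_t-\varepsilon/4)\,dt .$$

Sum over $j$ and apply (7). The last assertion is Lemma 1(iii). $\square$

By (3), condition (i) is automatic for unperturbed softassign updates. The theorem places no restriction on the distance between successive states, and it allows an adversary to choose among the available minima.

### 3.4 A bounded number of iterations at each stage

An actual run stops relaxing before it reaches a local minimum. This causes no loss. If the state is nearly stable, advancing the schedule supplies the required gain. If it is not, the relaxation itself does.

**Theorem 2** There are $N,L,\zeta$, depending only on $g$, $\pi$ and $\varepsilon$, such that for every $\delta$-free $J$ the algorithm of Section 2 outputs a fractional assignment with $H(\hat x)\ge\mathcal V-\varepsilon$, with probability $1-O(1/n)$ over the perturbations.

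**Proof:** Put $\tau=1/N$ and choose $\zeta$ so that $\gamma q\zeta^2=\varepsilon\tau/8$. Each stage ends in a state of norm at most $\sup_t|s(t)|$. By (8), there is a constant $c$ with $|\partial_tG_t|\le c$ at all such states and $f_t\le c$.

Consider the stage at time $t$, and condition on its initial state $\sigma$. Write

$$\sigma^{(i)}=T_t^{\,i}(\sigma+\zeta\xi),\qquad\Gamma=\sum_{i<L}|\sigma^{(i+1)}-\sigma^{(i)}|^2 .$$

Since $\Psi_t$ is convex, the perturbation lowers the expectation of $G_t$ by at most $\gamma q\zeta^2$. Thus (3) gives

$$\mathbb E\,G_t(\sigma^{(L)})\ge G_t(\sigma)+\tfrac12\mathbb E\Gamma-\varepsilon\tau/8 .$$

We claim that, for $L$ large, then $\tau$ small, then $n$ large,

$$\mathbb E\,G_{t+\tau}(\sigma^{(L)})\ge G_t(\sigma)+\int_t^{t+\tau}f_u\,du-\tfrac25\varepsilon\tau . \tag{13}$$

If $\mathbb E\Gamma\ge4c\tau$, this follows from the choice of $c$.

Otherwise $\mathbb E\Gamma\le c_1\zeta^2$, with $c_1$ independent of $L$ and $\tau$. Then

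$$\mathbb E|\sigma^{(i)}-\sigma|^2\le2(q+c_1L)\zeta^2\qquad(i\le L). \tag{14}$$

As $T_t$ is Lipschitz, it follows that $|T_t\sigma-\sigma|=O_L(\zeta)$. Gaussian integration by parts gives

$$\zeta^{-1}\mathbb E\langle\xi,\sigma^{(L)}-\sigma\rangle=\frac1n\mathbb E\operatorname{tr}\big(\Sigma^{(L-1)}Q\cdots\Sigma^{(0)}Q\big),$$

where $\Sigma^{(i)}Q$ is the Jacobian of $T_t$ at $\sigma^{(i)}$. The left side is $O(\sqrt L)$ by (14).

The matrices $\Sigma^{(i)}$ are uniformly bounded. By Lemma 1 and (14), each approaches $S=S_t(\sigma)$ in expected normalized trace norm as $\tau\to0$ and $n\to\infty$. Hence

$$\frac1n\operatorname{tr}(SQ)^L\le c_2\sqrt L,$$

with $c_2$ independent of $L$. The eigenvalues $\lambda_r$ of $SQ$ are nonnegative, and $Q\succeq I$. So for any $\theta>0$,

$$\frac1n\operatorname{tr}(S-Q^{-1})_+\le\frac1n\sum_r(\lambda_r-1)_+\le q\theta+c_2\sqrt L\,(1+\theta)^{1-L}.$$

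Choose $\theta$ and then $L$ to make this less than $\eta/2$. For small $\tau$ we then have $\iota_t(\sigma)\le\eta$.

By Lemma 1(ii) and (14), $\iota_u(\sigma^{(L)})\le2\eta$ for all $u\in[t,t+\tau]$, except on an event whose probability tends to zero with $\tau$. Use Lemma 3 off this event and $|\partial_uG_u|\le c$ on it. This proves (13).

Sum (13) over the stages, noting that the last perturbation costs at most $\varepsilon\tau/8$. For small $\tau$, the final state satisfies

$$\mathbb E\,G_1(\sigma)-G_0(0)\ge\mathcal V-\tfrac7{10}\varepsilon .$$

The run has bounded length, so the final value of $G_1$ is an $O(n^{-1/2})$-Lipschitz function of the normal variables used. Its variance is $O(1/n)$. Chebyshev's inequality and (7) finish the proof. $\square$

Since the run consists of boundedly many Lipschitz steps, the theorem also tolerates a sufficiently small error in each update, of a size independent of $n$ in the norm $|\cdot|$.

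### 3.5 Comparison with other algorithms

Following Huang and Sellke (2025), call a map $\mathcal A$ from instances to fractional assignments **$\Lambda$-Lipschitz** if

$$|\mathcal A(J)-\mathcal A(J')|\le\Lambda\|J-J'\|_F .$$

Randomized algorithms are covered by conditioning on their randomness. After projecting $J$ onto $\{\|J\|\le3\}$, any bounded number of multiplications by $J$ and Lipschitz operations from a bounded start gives such a map. This includes Hopfield and Potts networks, projected gradient methods and approximate message passing, each run for boundedly many steps. It also includes the algorithm of Theorem 2, on the high probability event that its perturbations have bounded norm.

**Theorem 3** Let $J$ have zero diagonal and independent $N(0,1/n)$ entries above it. For every fixed $\Lambda$ and $\varepsilon>0$, uniformly over $\Lambda$-Lipschitz algorithms,

$$\mathbb P\big(H(\mathcal A(J))>\mathcal V+\varepsilon\big)\to0 .$$

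The proof reveals the instance gradually and follows the conditional mean of the output. The use of gradually correlated instances goes back to Huang and Sellke, and we recall a related martingale viewpoint from work of Huang, Sellke and Sun on the perceptron. We need the following lemma, proved in Appendix B.

**Lemma 4** Let $X$ be a continuous $\mathcal K$-valued martingale with $\mathbb EX_0=0$. Let $z$ be a continuous centered Gaussian process in the same filtration, with $z_0=0$ and increments independent of the past. If $\operatorname{Cov}z_t\preceq\operatorname{Cov}X_t$ for all $t$, then $\mathbb E[X_1\cdot gz_1]\le\mathcal V$.

**Proof of Theorem 3:** On $\{\|J\|\le3\}$, the benefit $H(\mathcal A(J))$ is Lipschitz in $J$, and so it concentrates. It suffices to bound its mean.

Let $J_t$ have entries $B_{ab}(t)/\sqrt n$, for independent Brownian motions $B_{ab}$, $a<b$. Put $x(t)=\mathbb E[\mathcal A(J_1)\mid J_t]$, and write

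$$dx=P\,dB,\qquad(dJ_t)\,x=P'\,dB .$$

Then $\|P\|\le\sqrt2\Lambda$. Let $C_a$ be the diagonal blocks of $PP^T$, let $\bar C$ be their average, and put $\Theta=\operatorname{avg}_ax_ax_a^T$. The $(a,b)$ block of $P'P'^T$ is

$$\delta_{ab}(\Theta-2x_ax_a^T/n)+x_bx_a^T/n .$$

Thus $P'P'^T$ differs from $I\otimes\Theta$ by $O(1)$ in trace norm. With $g$ acting blockwise, Itô's formula gives

$$\mathbb EH(\mathcal A(J))=\int_0^1\mathbb E\,r_t\,dt,\qquad r_t=\frac1{2n}\operatorname{tr}P^T\mathbf J_tP+\frac1n\operatorname{tr}P^TgP'. \tag{15}$$

Fix $t\in(0,1)$. For any blocks $K^{-1}I\preceq\chi_a\preceq KI$, set $D_a=\chi_a^{-1}+t\,g\bar\chi g$. The free model of $D-\mathbf J_t$ factors as

$$W=D-\sqrt t\,g(\ell+\ell^*)=\mathcal B^*\mathcal B,\qquad\mathcal B=\chi^{-1/2}-\sqrt t\,\chi^{1/2}g\ell .$$

Hence $W\succeq0$. The level $0$ component of $\mathcal B\psi$ is $\chi^{-1/2}\psi_0$. For a constant vector $e$ at level $0$, it follows that

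$$2\langle e,\psi\rangle-\langle\psi,W\psi\rangle\le e\cdot\bar\chi e .$$

Therefore $[(W+\theta)^{-1}]\preceq\bar\chi$ for every $\theta>0$.

Put $Z=(D-\mathbf J_t)_++\theta$. By (18) in Appendix A, in probability and uniformly in $\chi$,

$$\frac1n\operatorname{tr}(D-\mathbf J_t)_-=o(1),\qquad\operatorname{avg}_a(Z^{-1})_{aa}\preceq\bar\chi+o(1).$$

Substitute $\mathbf J_t=D-Z+(D-\mathbf J_t)_-+\theta$ into (15), and complete the square:

$$-\tfrac12\operatorname{tr}P^TZP+\operatorname{tr}P^TgP'\le\tfrac12\operatorname{tr}P'^TgZ^{-1}gP' .$$

This yields

$$r_t\le\frac12\operatorname{avg}_a\big\{\operatorname{tr}\chi_a^{-1}C_a+\operatorname{tr}\chi_a\,g(t\bar C+\Theta)g\big\}+q\Lambda^2\theta+o(1).$$

Because the estimate is uniform, we may minimize over each $\chi_a$. As $K\to\infty$, the restricted infimum converges to (4) uniformly on bounded sets, by Dini's theorem. Letting also $\theta\to0$, we get

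$$r_t\le\operatorname{avg}_aF\big(C_a,\ g(t\bar C+\Theta)g\big)+o(1). \tag{16}$$

We next replace $\Theta$ and $\bar C$ by their means. The matrix $\Theta$ is an $O(n^{-1/2})$-Lipschitz function of $B(t)$. For $\bar C$, regard $\mathcal A$ as a function of $B(1)$. For a unit vector $u$, Gaussian integration by parts gives

$$\partial_uP=(1-t)^{-1/2}\,\mathbb E_\xi\big[\partial_u\mathcal A(B(t)+\sqrt{1-t}\,\xi)\,\xi^T\big].$$

By Bessel's inequality, $\|\partial_uP\|_F^2\le2\Lambda^2/(1-t)$. So $\bar C$ is also $O(n^{-1/2})$-Lipschitz, and both matrices concentrate.

Now choose an object $a$ uniformly at time $0$, and set $X_t=x_a(t)$. This is a $\mathcal K$-valued martingale of mean zero, with quadratic variation rate $C_a$. Put $N_t=\frac d{dt}(t\operatorname{Cov}X_t)=\mathbb E(t\bar C+\Theta)$. Since $|r_t|=O(1+\|J_t\|)$, (15), (16) and dominated convergence give

$$\mathbb EH(\mathcal A(J))\le\int_0^1\mathbb E\,\|C_a^{1/2}gN_t^{1/2}\|_1\,dt+o(1). \tag{17}$$

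On an extension of the probability space, write $dX=C_a^{1/2}dB'$. Set $dz=N_t^{1/2}O_t\,dB'$, where the predictable orthogonal matrix $O_t$ satisfies

$$\operatorname{tr}(C_a^{1/2}gN_t^{1/2}O_t)=\|C_a^{1/2}gN_t^{1/2}\|_1 .$$

By Lévy's characterization, $z$ is Gaussian with increments independent of the past. Its covariance is $t\operatorname{Cov}X_t$. The integral in (17) equals $\mathbb E[X_1\cdot gz_1]$, which is at most $\mathcal V$ by Lemma 4. $\square$

To summarize, $\mathcal V(g,\pi)$ is exactly the threshold of Lipschitz algorithms on Gaussian instances, and softassign annealing approaches it.

## 4 Spin Glasses and Graph Bisection

Take $q=2$, $\pi=(\frac12,\frac12)$ and $g=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Writing $x_a=y_a(\frac12,-\frac12)$, we have $H=\frac1{2n}\sum_{ab}J_{ab}y_ay_b$ with $y_a=\pm1$. For Gaussian $J$, the maximum over all sign vectors tends to the Parisi constant $P_*\approx0.7632$ (Auffinger and Chen, 2017).

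**Theorem 4** For these $g$ and $\pi$, $\mathcal V=P_*$. Hence, for every $\varepsilon>0$, the algorithm of Section 2 has a schedule of length independent of $n$ which, after rounding, achieves the following with probability tending to one.

(i) For the SK model, it finds a configuration with at least $1-\varepsilon$ times the maximum benefit.

(ii) For a random $d$-regular graph with fixed $d\ge d_0(\varepsilon)$, it finds a bisection cutting at most $n\big(\frac d4-(P_*-\varepsilon)\frac{\sqrt d}2\big)$ edges. This is within $\varepsilon n\sqrt d$ of the minimum.

**Proof:** Formula (5) becomes $\sup\int_0^1\mathbb E|u_t|\,(\mathbb E|u_t|^2)^{1/2}dt$, over martingales $y_t=\int_0^tu\,dB$ in $[-1,1]$. Theorem 2, applied to Gaussian $J$, gives $\mathcal V\le P_*$.

For the reverse inequality we use the Parisi martingale, as in El Alaoui et al. (2021). Let $\vartheta$ be the zero temperature Parisi minimizer, and let

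$$\partial_t\Phi+\tfrac12(\Phi_{xx}+\vartheta\,\Phi_x^2)=0,\qquad\Phi(1,x)=|x| .$$

Then $P_*=\Phi(0,0)-\frac12\int_0^1t\vartheta(t)\,dt$. Let $dX=\vartheta\,\Phi_x\,dt+dB$ with $X_0=0$. The process $y_t=\Phi_x(t,X_t)$ is a martingale in $[-1,1]$ starting at zero, with integrand $u_t=\Phi_{xx}(t,X_t)$.

Chen (2026, Theorem 1.3 and Proposition 3.2) shows that $d\vartheta$ has support $[0,1)$ and that $\mathbb Ey_t^2=t$ on this support. Thus $\mathbb Eu_t^2=1$. Itô's formula, applied to $\Phi(t,X_t)$ and to $y_tX_t$, gives

$$\mathbb E|X_1|=\Phi(0,0)+\tfrac12\int_0^1t\vartheta\,dt,\qquad\mathbb E|X_1|=\int_0^1t\vartheta\,dt+\int_0^1\mathbb Eu_t\,dt .$$

Therefore $\mathcal V\ge\int_0^1\mathbb Eu_t\,dt=P_*$, and (i) follows from Theorem 2.

For (ii), a bisection cuts $n(d/4-\sqrt d\,H/2)$ edges. The minimum is $n(d/4-P_*\sqrt d/2+o_d(\sqrt d))$ with high probability (Dembo et al., 2017). $\square$

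## 5 Discussion

The Lyapunov function ensures that relaxation never gives back what annealing has gained. Lemma 3 shows that stability itself produces the gain. A stable state has small row covariances, so by the Cramér–Rao inequality its column Lagrange parameters are, on average, strongly convex as a function of the label. Spreading the labels then improves the energy at a rate which, on Gaussian instances, adds up to the Lipschitz threshold. The column constraints are essential here, since they fix the distribution of labels whichever minimum the network occupies.

The results have definite limits. The number of classes is fixed, so the traveling salesman problem and general graph matching are not covered. The schedule comes from a near maximizer of (5), and we have not estimated how its length depends on $\varepsilon$. We claim nothing for schedules that change only the temperature. Theorem 3 concerns Lipschitz algorithms, not all polynomial time algorithms. For three or more classes, we do not know when $\mathcal V$ equals the global optimum.

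## A Random instances are $\delta$-free

*Wigner matrices.* The bound $\|J\|\le3$ holds with high probability (Bandeira and van Handel, 2016). Fix $K$, a deterministic block diagonal $D$ with $\|D\|\le K$, and a polynomial $\phi$. Expand $\mathbb E\operatorname{avg}_a\phi(D-\mathbf J)_{aa}$ over closed walks.

As in Wigner's theorem, the only terms that survive are walks traversing each edge of a tree twice. The others contribute $o(1)$, uniformly in $D$. The surviving walks give the noncrossing contractions generated by $\ell^*D\ell=\bar D$, and their sum is $[\phi(W_D)]+o(1)$. Polynomial approximation, with higher moments controlling the tails, extends this to Lipschitz $\phi$.

Each entry of $\operatorname{avg}_a\phi(D-\mathbf J)_{aa}$ is $O(n^{-1/2})$-Lipschitz in $J$ for the Frobenius norm. For Gaussian entries, a fixed deviation from the mean thus has probability $e^{-\Omega(n^2)}$. The same quantity is $O(1)$-Lipschitz in $D$ for the operator norm, and the matrices $D$ have nets of size $e^{O(n)}$. A union bound, in the manner of Subag (2021), gives

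$$\sup_{\|D\|\le K}\big\|\operatorname{avg}_a\phi(D-\mathbf J)_{aa}-[\phi(W_D)]\big\|\to0\quad\text{in probability.} \tag{18}$$

Taking $\phi(x)=x_-$ proves $\delta$-freeness.

For entries bounded by $b_n\to0$, note that $\frac1n\operatorname{tr}(D-\mathbf J)_-$ is convex in $J$. Talagrand's inequality bounds the probability of a fixed deviation by $e^{-\Omega(n/b_n^2)}$ (Guionnet and Zeitouni, 2000). The same union bound applies.

*Random regular graphs.* With high probability, $\|J\|\le3$ (Friedman, 2008), and all but $o(n)$ balls of any fixed radius are trees. In a normalized polynomial trace, replacing $J$ by $A/\sqrt d$ costs $O_d(1/n)$.

On the tree, closed walks that use some edge more than twice contribute $O(1/d)$. Up to another $O(1/d)$, the remaining walks give the noncrossing contractions above, with the mean replaced by the neighbor average $A/d$. These two averaging operators differ by at most $3/\sqrt d$ in operator norm. Every moment therefore agrees with that of $W_D$ up to $O(d^{-1/2})+o_n(1)$, uniformly for $\|D\|\le K$. Approximating $x_-$ by a polynomial on a bounded interval finishes the proof.

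## B Proof of Lemma 4

We reveal the same terminal information in a different order, so that the covariance inequality becomes an equality. All vectors lie in the linear span of $\mathcal K$.

*Discretization.* Replace $X$ by $(1-\theta)X+\theta X'$ and $z$ by $(1-\theta)z$. Here $X'$ is an independent centered vector in $\mathcal K$, known at time $0$, with covariance nondegenerate on the span. This changes the objective by $O(\theta)$ and makes the covariance inequality uniformly strict. On a fine grid $0=t_0<\dots<t_r=1$, we then have

$$\operatorname{Cov}z_{t_{j+1}}\preceq\operatorname{Cov}X_{t_j}.$$

Put $X^j=X_{t_j}$ and $\Delta_j=z_{t_j}-z_{t_{j-1}}$. Each $\Delta_j$ is independent of the past. By sampling successively from conditional laws, we may realize $X^j$ as a measurable function of $\Delta_1,\dots,\Delta_j$ and an independent standard normal vector.

*Matching the covariances.* Let $w^0,\dots,w^r$ be an independent centered Gaussian family with $\operatorname{Cov}(w^i,w^j)=\operatorname{Cov}(X^i,X^j)$. It has independent increments in $j$. We reconstruct the $\Delta_j$ from it.

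Suppose that the remainder $w^j-\Delta_1-\dots-\Delta_j$ is independent of $\Delta_1,\dots,\Delta_j$. Its covariance is $\operatorname{Cov}X^j-\operatorname{Cov}z_{t_j}$, which dominates the required covariance of $\Delta_{j+1}$. Using fresh normal variables, split the remainder into two independent Gaussian summands, one of which is $\Delta_{j+1}$. Adding $w^{j+1}-w^j$ to the other gives the next remainder.

Collect all the auxiliary normal variables in a vector $\omega$. We now have

$$X^j=\phi_j(\omega,w^0,\dots,w^{j-1})$$

for bounded measurable functions $\phi_j$. The last remainder is independent of $X^r$, so $\mathbb E[X^r\cdot gw^r]=\mathbb E[X_1\cdot gz_1]$.

*A new time parameter.* Let $\omega_u$, $u\in[0,1]$, be a Brownian motion, so that $\omega_1$ has the law of $\omega$. We construct a continuous centered Gaussian process $(w^0_u,\dots,w^r_u)$, starting at zero, with independent increments and independent of $\omega_\cdot$.

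Suppose that $w^0_u,\dots,w^{j-1}_u$ have been constructed with the correct terminal law. For $i\le j$, let $X^i_u$ be the conditional expectation at time $u$ of $\phi_i(\omega_1,w_1^0,\dots,w_1^{i-1})$. The martingale $(X^0_u,\dots,X^j_u)$ starts at zero and is continuous in $L^2$. Its covariance matrix is therefore continuous and increasing in $u$.

Take this matrix as the covariance of $(w^0_u,\dots,w^j_u)$. This is consistent with the components already constructed, and it gives the correct terminal law. Because increments are independent, adding the new component does not change any $X^i_u$. The induction can therefore continue up to $j=r$.

A deterministic time change makes the joint covariance of $(\omega_u,w_u)$ Lipschitz in $u$. We can then write $dX^r_u=U_u\,dB$ and $dw^r_u=V_u\,dB$, where $V$ is deterministic and $V_uV_u^T=\mathbb E\,U_uU_u^T$. Since $X_0^r=0$ and $X^r_1\in\mathcal K$,

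$$\mathbb E[X^r_1\cdot gw^r_1]=\int_0^1\mathbb E\operatorname{tr}(U_u^TgV_u)\,du\le\int_0^1\mathbb E\,F\big(U_uU_u^T,\ g\,\mathbb E[U_uU_u^T]\,g\big)\,du\le\mathcal V .$$

Letting $\theta\to0$ proves the lemma. $\square$
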